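# Spurious principal components in approximately decomposable graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xiang, Khare and Ghosh (2015) proved consistency of the G-Wishart posterior on a decomposable graph with degrees below $d$. They assumed that the true eigenvalues are bounded away from zero and infinity, that $d^5\log p/n\to0$, and that the concentration matrix entries omitted by the graph have absolute row sums at most $\gamma=o(d^{-3/2})$. Keeping their other assumptions, we determine what happens to the covariance matrix when the last one is relaxed. Let $\gamma=d^{-a}$, with $d\to\infty$ and $d=p^{o(1)}$. For $a>1/2$ the posterior is consistent in spectral norm. For $0<a<1/2$ we construct examples in which both a posterior draw and the maximum likelihood estimator have an eigenvalue $p^{1-2a+o(1)}$, and we prove that no larger exponent is possible. Nevertheless, for every $a>0$ all entries converge at rate $\sqrt{\log p/n}+\gamma\log d$, and the second term is sharp. For banded graphs, spectral consistency holds for every $a>0$. In terms of the clique size $\omega$ alone, the tolerable misspecification is $e^{-\Theta(\omega)}$.

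**MSC subject classifications:** Primary 62F15; secondary 62H12, 15A83.

**Keywords and phrases:** Decomposable graph, misspecification, maximum determinant completion, largest eigenvalue.

## 1. Introduction

An estimated covariance matrix is often used through its spectrum, as in principal component analysis. When the dimension $p$ is large relative to the sample size $n$, the sample covariance matrix has large eigenvalues that reflect only noise, and one purpose of a structured model is to remove them. A Gaussian concentration graphical model requires $\Omega=\Sigma^{-1}$ to vanish off the edges of a graph $G$. In practice, the graph will omit some weak edges. We show that these omissions can themselves create a large eigenvalue, and we determine how large it can be.

The usual prior for this model is the G-Wishart distribution [5, 14]. Banerjee and Ghosal [1] studied the posterior when the truth is approximately banded. Xiang, Khare and Ghosh [17] obtained the same rate for all decomposable graphs. If the degrees are below $d$ and the omitted entries have absolute row sums at most $\gamma$, their rate for $\Omega$ in the $(\infty,\infty)$ norm is $d^{5/2}\sqrt{\log p/n}+d^{3/2}\gamma$. When this tends to zero, their eigenvalue assumption also gives spectral norm consistency for $\Sigma$.

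Lee and Cao [11] and Sarkar et al. [16] later obtained faster rates for an exactly decomposable truth. Fitch et al. [7] and Niu et al. [13] studied graph selection for a non-decomposable truth. In their settings the posterior selects triangulations, so no true edge is omitted in the limit. Meng et al. [12] gave a first-order bound on the entrywise bias that omitted entries cause in estimates of $\Omega$. We know of no earlier result on the size of the eigenvalues that such entries can create.

We retain the assumptions of [17] on the eigenvalues, the prior and the sample size. When $d\gamma^2$ exceeds a large constant and $p\ge d^2$, we construct a model whose fitted covariance matrix has an eigenvalue of roughly
$$(d\gamma^2)^{\log p/\log d}$$
(Theorem 3.1). This eigenvalue appears among variables that are in truth independent. When $\gamma\log d$ is small, we prove an upper bound of the same form for every decomposable graph (Theorem 3.2). In that range the entrywise error remains of order at most $\sqrt{\log p/n}+\gamma\log d$ (Theorem 3.3), and banded graphs have no spurious eigenvalue. Thus banded and decomposable models, which share a rate in [1, 17], respond very differently to misspecification. Theorems 3.1 and 3.2 also show that the degree can be replaced by the clique size in the condition on $\gamma$, but only at an exponential price.

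The construction makes the fitted model insert a correlation of order $\gamma$ between one variable and about $d$ others. It uses Hadamard matrices, in the way sign patterns are used to bound Schur multipliers from below [4]. Iterating it produces a tree process above the threshold of Kesten and Stigum [8].

For the upper bound we follow [17] in passing to the Cholesky factor. We treat the misspecification as a complex parameter and interpolate between two perturbation bounds. These come from a fixed point argument in the spirit of Baxter [2]. The logarithm is that of triangular truncation [9], which is familiar from perturbation theory for the ordinary Cholesky factor [6]. The bound in terms of clique size uses the point evaluation inequality for the Hardy space of the polydisc [15].

Section 2 collects background material. Section 3 states the assumptions and theorems, and derives the theorems from a series of lemmas. The lemmas are proved in the appendix.

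## 2. Preliminaries

### 2.1. Decomposable graphs and Cholesky decomposition

Let $G$ be a decomposable graph on $\{1,\dots,p\}$, and let $N_j$ be the set of neighbors of $j$ that are larger than $j$. We use a perfect elimination ordering, meaning that every $N_j$ is a clique. Such an ordering exists exactly when $G$ is decomposable [10]. A *banded* graph joins $i$ and $j$ when $0<|i-j|\le b$, for some $b\ge1$.

For a matrix $M$, let $[M]_G$ be obtained by setting to zero the off-diagonal entries that do not correspond to edges. Let $P_G$ be the set of positive definite $\Omega$ with $[\Omega]_G=\Omega$.

For symmetric $M$, let $U(M)$ be the unit lower triangular matrix whose $j$th column equals $-M_{N_jN_j}^{-1}M_{N_jj}$ on $N_j$ and vanishes outside $\{j\}\cup N_j$. Let $\Lambda(M)$ be diagonal with entries $M_{jj}-M_{jN_j}M_{N_jN_j}^{-1}M_{N_jj}$, and put
$$\Phi(M)=U(M)^{-T}\Lambda(M)\,U(M)^{-1}.\tag{2.1}$$
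These matrices depend only on $[M]_G$. We also use the definitions for complex symmetric $M$, whenever the inverses exist.

Suppose that $M$ is real and positive definite on every clique. Then $\Phi(M)$ is the maximum determinant completion of the entries of $M$ on $G$. It is the unique matrix with
$$\Phi(M)^{-1}\in P_G,\qquad[\Phi(M)]_G=[M]_G;$$
see [10, Chapter 5] and the proof of [17, Lemma 3.2]. In particular, $\Phi(\Sigma)=\Sigma$ whenever $\Sigma^{-1}\in P_G$.

The *chain* of a vertex $v$ is $\mathcal A_v=\{v_1,\dots,v_r\}$, where $v_1=v$, $v_{t+1}=\min N_{v_t}$ and $N_{v_r}=\emptyset$. Since $N_{v_t}$ is a clique,
$$N_{v_t}\subseteq\{v_{t+1}\}\cup N_{v_{t+1}}\subseteq\{v_{t+1},\dots,v_r\}.\tag{2.2}$$
Let $I_v$ be the coordinate projection onto $\mathcal A_v$. By (2.2), its range is invariant under $U(M)$ and $U(M)^{-1}$.

### 2.2. The G-Wishart distribution

The prior $W_G(\delta,D)$ has density proportional to $\det(\Omega)^{\delta/2}e^{-\mathrm{tr}(D\Omega)/2}$ on $P_G$. Given observations $Y_1,\dots,Y_n$, put $S=n^{-1}\sum_iY_iY_i^T$ and $S^*=S+D/n$. The posterior is $W_G(\delta+n,nS^*)$, and the maximum likelihood estimator of $\Sigma$ is $\Phi(S)$.

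We need two known facts about a posterior draw $\Sigma=\Omega^{-1}$.

**(P1)** ([5, 14]) For any clique $Q$, maximal or not, $(\Sigma_{QQ})^{-1}$ is Wishart with $n+\delta+|Q|+1$ degrees of freedom and scale $(nS^*_{QQ})^{-1}$.

**(P2)** ([17, Lemma 3.3]) We have $n\Lambda(S^*)_{jj}/\Lambda(\Sigma)_{jj}\sim\chi^2_{n+|N_j|+\delta+2}$. Given $\Lambda(\Sigma)$, the columns of $U(\Sigma)-U(S^*)$ are independent centered Gaussian vectors. Column $j$ is supported on $N_j$, where its covariance is $\Lambda(\Sigma)_{jj}(nS^*_{N_jN_j})^{-1}$.

## 3. Main results

We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\|\cdot\|_{(\infty,\infty)}$ for the largest absolute row sum.

The observations are independent $N_p(0,\bar\Sigma)$, and $\bar\Omega=\bar\Sigma^{-1}$. The graph $G$ is decomposable and nonrandom. Its degrees are smaller than an integer $d\ge3$, and its cliques have at most $\omega$ vertices. These objects, and $D$ and $\gamma$ below, may depend on $n$. Put $s_n=\sqrt{\log p/n}$.

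**Assumption 1.** *The eigenvalues of $\bar\Omega$ lie in $[\epsilon_0,\epsilon_0^{-1}]$ for a fixed $\epsilon_0>0$.*

**Assumption 2.** *The prior is $W_G(\delta,D)$, with $\delta>0$ fixed and $D$ positive definite of bounded spectral norm.*

**Assumption 3.** *$p\to\infty$ and $d^5s_n^2\to0$.*

**Assumption 4.** *$\|\bar\Omega-[\bar\Omega]_G\|_{(\infty,\infty)}\le\gamma$, where $0<\gamma\le1$.*

These are the assumptions of [17] without the requirement $d^{3/2}\gamma\to0$. As in the proofs there, $d$ bounds the degrees of $G$.

In the theorems, $\Sigma$ denotes either a posterior draw or the maximum likelihood estimator. An event holds *with high probability* (w.h.p.) if its probability under the joint law of the data and $\Sigma$ tends to one. For a posterior draw, this means that its expected posterior probability tends to one. The positive constants $c,C,c_0,C_0,c_2$ depend only on $\epsilon_0$, and $c,C$ may change from line to line.

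**Theorem 3.1** (A spurious eigenvalue). *Let $p$ and $d$ satisfy Assumption 3, and let $0<\gamma\le1$. In each case below there exist $G$ and $\bar\Omega$, satisfying Assumption 1 with $\epsilon_0=1/4$ and Assumption 4, such that the stated bound holds w.h.p. for every prior satisfying Assumption 2.*

*(a) If $p\ge d^2$ and $c_1d\gamma^2\ge1$, where $c_1=1/20000$, then*
$$\|\Sigma\|\ge\tfrac12\,(c_1d\gamma^2)^{\lfloor\log p/\log d\rfloor}.$$

*(b) Fix $0<a<1/2$ and $0<\varepsilon<1-2a$. There is a constant $C_\varepsilon$ such that, if $\gamma=d^{-a}$, $d\ge C_\varepsilon$ and $p\ge d^{C_\varepsilon}$, then $G$ can be chosen with cliques of size at most $C_\varepsilon\log d$, and*
$$\|\Sigma\|\ge p^{1-2a-\varepsilon}.$$

**Theorem 3.2** (Spectral upper bounds). *Suppose that Assumptions 1–4 hold.*

*(a) If $\gamma\log d\le c_0$, then w.h.p.*
$$\|\Sigma\|\le C\,\max(1,Cd\gamma^2)^{\log p/\log(d/\log^2d)}.$$

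*(b) Let $\kappa=\min(\sqrt d,e^{C_0\omega})$. If $G$ is banded, one may instead take $\kappa=\log d$. If $\kappa\gamma\le c_0$, then w.h.p.*
$$\|\Sigma-\bar\Sigma\|\le C\kappa(\gamma+ds_n).$$

**Theorem 3.3** (Entrywise convergence).

*(a) Under Assumptions 1–4, if $\gamma\log d\le c_0$, then w.h.p.*
$$\|\Sigma-\bar\Sigma\|_{\max}\le C(s_n+\gamma\log d).$$

*(b) Suppose that Assumptions 2 and 3 hold, $p\ge d\to\infty$, $\gamma\log d\to0$ and $s_n=o(\gamma\log d)$. There exist $G$ and $\bar\Omega$, satisfying Assumption 1 with $\epsilon_0=1/4$ and Assumption 4, such that $\|\Sigma-\bar\Sigma\|_{\max}\ge c\gamma\log d$ w.h.p.*

Substituting $\gamma=d^{-a}$ gives the exact exponent.

**Corollary 3.1.** *Under Assumptions 1–4, let $\gamma=d^{-a}$ with $a>0$ fixed, $d\to\infty$ and $\log p/\log d\to\infty$. Then $\Sigma$ is consistent in $\|\cdot\|_{\max}$. It is consistent in spectral norm if $a>1/2$ or if $G$ is banded. If $a<1/2$, then w.h.p.*
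$$\|\Sigma\|\le p^{1-2a+o(1)},$$
*and for $\epsilon_0\le1/4$ there are models for which equality holds.*

**Remark 3.1.** Theorem 3.2(b) gives spectral consistency whenever $\gamma=o(e^{-C_0\omega})$. Conversely, Theorem 3.1(b) with $a=\varepsilon=1/4$ gives an eigenvalue of at least $p^{1/4}$ with $\gamma\le e^{-c\omega}$. Exponential dependence on the clique size is therefore both sufficient and necessary. We do not match the constants in these two exponents, and we do not claim that the sampling term $\kappa ds_n$ is optimal. The lower bounds concern worst-case graphs fixed in advance, not graphs selected from the data.

**Remark 3.2.** Under Assumptions 1, 3 and 4, other estimators are spectrally consistent whenever $\gamma\to0$. Following [3], let $\hat x_j$ minimize $\|x\|_1$ subject to $\|Sx-e_j\|_\infty\le C\sqrt d\,s_n$. Since $\|\bar\Omega\|_{(\infty,\infty)}\le C\sqrt d$, Lemma 3.1 below shows that all columns $\bar\Omega e_j$ are feasible w.h.p. Hence
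$$\|\hat x_j-\bar\Omega e_j\|_\infty\le\|\bar\Omega\|_{(\infty,\infty)}\|\bar\Sigma\hat x_j-e_j\|_\infty\le Cds_n.$$
Symmetrizing and applying $[\cdot]_G$ gives an estimator of $\bar\Omega$ with spectral error at most $\gamma+Cd^2s_n$. The spurious eigenvalue is thus caused by the likelihood fit, and not by a lack of information.

We now state the lemmas. The first says that the fit is accurate on the edges, whatever the value of $\gamma$.

**Lemma 3.1.** *Under Assumptions 1–3, w.h.p. the matrices $S-\bar\Sigma$, $S^*-\bar\Sigma$ and $[\Sigma-\bar\Sigma]_G$ have entries bounded by $Cs_n$. In particular, $\|[\Sigma-\bar\Sigma]_G\|\le Cds_n$.*

The second shows that accuracy on the edges can force a large eigenvalue. It is deterministic, so it applies to any procedure that fits the edges well within the model.

**Lemma 3.2.** *Let $w\ge4$ be a power of two, let $m,k\ge1$ be integers, and let $0<\gamma\le1$. Put*
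$$B=(w-1)^m,\qquad\rho=\frac{B\gamma^2}{64\cdot25^m}.$$
*For every $p\ge6B^k$ there exist a decomposable graph $G$ on $p$ vertices and a matrix $\bar\Omega$ with the following properties.*

1. *The degrees are below $4B$, and the cliques have at most $mw+2$ vertices.*
2. *The eigenvalues of $\bar\Omega$ lie in $[1/4,3]$, and Assumption 4 holds.*
3. *For an absolute constant $c$, every $\Sigma$ with $\Sigma^{-1}\in P_G$ and $\|[\Sigma-\bar\Sigma]_G\|\le c\gamma5^{-m}$ satisfies $\|\Sigma\|\ge\rho^k/2$.*

For the next three lemmas, fix $\Sigma_0$ with $\Sigma_0^{-1}\in P_G$ and eigenvalues in $[\epsilon_0/2,2/\epsilon_0]$. Put $U_0=U(\Sigma_0)$, $\Lambda_0=\Lambda(\Sigma_0)$ and $x_v=U_0^{-1}e_v$. The diagonal entries of $\Lambda_0$ are conditional variances, so they also lie in $[\epsilon_0/2,2/\epsilon_0]$. By (2.1), $\|U_0\|$ and $\|U_0^{-1}\|$ are at most $C$.

Let $K_Q$ be $((\Sigma_0)_{QQ})^{-1}$ padded with zeros to size $p\times p$, with $K_\emptyset=0$. Define
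$$\mathcal T(M)=\sum_jK_{N_j}Me_je_j^T.$$

**Lemma 3.3.** *Let $\kappa$ be as in Theorem 3.2(b). For every complex matrix $M$ and every vertex $v$,*
$$\|\mathcal T(M)\|_F\le C\|M\|_F,\qquad\|\mathcal T(M)\|\le C\kappa\|M\|,\qquad\|\mathcal T(M)I_v\|\le C\log d\,\|MI_v\|.$$

**Lemma 3.4.** *There is $c_2\in(0,\epsilon_0/2)$ with the following properties. Let $E$ be complex symmetric, $U=U(\Sigma_0+E)$ and $\eta=\|E\|\log d$.*

*(a) If $\kappa\|E\|\le c_2$, then $\|U^{-1}\|\le C$ and $\|\Phi(\Sigma_0+E)-\Sigma_0\|\le C\kappa\|E\|$.*

*(b) If $\eta\le c_2$, then for all $u,v$ we have $\|U^{-1}I_v\|\le C$ and*
$$|\Phi(\Sigma_0+E)_{uv}-(\Sigma_0)_{uv}-\ell_{uv}(E)|\le C\eta^2,$$
*where*
$$\ell_{uv}(E)=e_u^T\Sigma_0\mathcal T(EU_0)x_v+e_v^T\Sigma_0\mathcal T(EU_0)x_u+\sum_j(U_0^TEU_0)_{jj}(x_u)_j(x_v)_j.\tag{3.1}$$

*(c) For every $E$, we have $\ell_{uv}(E)=\ell_{uv}([E]_G)$ and $|\ell_{uv}(E)|\le C\min(\eta,\|E\|_F)$.*

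Part (a) controls all of $U^{-1}$ when $\|E\|$ is of order $d^{-1/2}$. Part (b) controls each column when $\|E\|$ is as large as order $1/\log d$. Interpolating between them gives the growth exponent.

**Lemma 3.5.** *If $E$ is real symmetric and $\|E\|\log d\le c_2$, then*
$$\|\Phi(\Sigma_0+E)\|\le C\max(1,d\|E\|^2/c_2^2)^{\log p/\log(d/\log^2d)}.$$

The last two lemmas concern individual entries.

**Lemma 3.6.** *Under Assumptions 1–4, if $\gamma\log d\le c_0$, then w.h.p.*
$$\|\Sigma-\Phi(\bar\Sigma)\|_{\max}\le C(s_n+\gamma^2\log^2d).$$

**Lemma 3.7.** *Suppose that $p\ge d$, $d$ is sufficiently large, and $\gamma\log d$ is sufficiently small. There exist $G$ and $\bar\Omega$, satisfying Assumption 1 with $\epsilon_0=1/4$ and Assumption 4, such that $\|\Phi(\bar\Sigma)-\bar\Sigma\|_{\max}\ge c\gamma\log d$.*

*Proof of Theorem 3.1.* We will choose $w$ and $m$ so that $4B\le d$ and $\rho\ge1$. Take $k=\lfloor\log p/\log d\rfloor\ge2$, so that $6B^k\le d^k\le p$. The inequality $\rho\ge1$ gives $\gamma5^{-m}\ge d^{-1/2}$, while $ds_n=o(d^{-1/2})$ by Assumption 3. Lemmas 3.1 and 3.2 then give $\|\Sigma\|\ge\rho^k/2$ w.h.p.

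For (a), take $m=1$ and let $w$ be the largest power of two with $4w\le d$. Then $B\ge3d/32$, so $\rho\ge c_1d\gamma^2\ge1$.

For (b), fix a power of two $w$ with $(w-1)^{\varepsilon/4}\ge25$, and let $m$ be the largest integer with $4(w-1)^m\le d$. Then $B\ge d/(4w)$, $25^m\le d^{\varepsilon/4}$ and $mw+2\le C_\varepsilon\log d$. For large $d$,
$$\rho\ge\frac{d^{1-2a-\varepsilon/4}}{256w}\ge d^{1-2a-\varepsilon/2}\ge1.$$
Since $d^k\ge p/d$, we obtain $\rho^k/2\ge p^{1-2a-\varepsilon/2}/(2d)$. This is at least $p^{1-2a-\varepsilon}$ when $C_\varepsilon$ is large. $\square$

*Proof of Theorem 3.2.* Put $\Sigma_0=([\bar\Omega]_G)^{-1}$. For symmetric matrices the spectral norm is at most the $(\infty,\infty)$ norm. Hence, for small $c_0$, the eigenvalues of $\Sigma_0$ lie in $[\epsilon_0/2,2/\epsilon_0]$ and
$$\|\bar\Sigma-\Sigma_0\|\le C\gamma.\tag{3.2}$$
Let $E=\bar\Sigma-\Sigma_0+[\Sigma-\bar\Sigma]_G$. Then $[\Sigma_0+E]_G=[\Sigma]_G$, so $\Sigma=\Phi(\Sigma_0+E)$. By Lemma 3.1, $\|E\|\le C(\gamma+ds_n)$ w.h.p.

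Both $\kappa$ and $\log d$ are at most $\sqrt d$, and $d^{3/2}s_n\to0$. Thus, for small $c_0$, part (b) follows from Lemma 3.4(a) and (3.2). Part (a) follows from Lemma 3.5, because $\sqrt d\,\|E\|\le C\sqrt d\,\gamma+o(1)$ implies $d\|E\|^2/c_2^2\le\max(1,Cd\gamma^2)$ for large $n$. $\square$

*Proof of Theorem 3.3.* Take the same $\Sigma_0$. Lemma 3.4(b),(c) and (3.2) give $\|\Phi(\bar\Sigma)-\bar\Sigma\|_{\max}\le C\gamma\log d$. Together with Lemma 3.6, this proves (a). For (b), use the model of Lemma 3.7 and note that the bound in Lemma 3.6 is $o(\gamma\log d)$. $\square$

## Appendix

*Proof of Lemma 3.1.* Let $M$ be nonrandom and symmetric with $\|M\|_F\le1$. Diagonalizing $\bar\Sigma^{1/2}M\bar\Sigma^{1/2}$ gives
$$\mathrm{tr}\{M(S-\bar\Sigma)\}=n^{-1}\sum_{i,j}\lambda_j(z_{ij}^2-1),$$
where the $z_{ij}$ are independent standard normal and $\sum_j\lambda_j^2\le\epsilon_0^{-2}$. By Bernstein's inequality,
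$$P\big(|\mathrm{tr}\{M(S-\bar\Sigma)\}|>t\big)\le2e^{-cnt^2},\qquad0<t\le1.\tag{A.1}$$
A union bound proves the claim for $S$. It follows for $S^*$ because $\|D\|/n=o(s_n)$, and for the maximum likelihood estimator because $[\Phi(S)]_G=[S]_G$.

For a posterior draw, consider the at most $p^2$ cliques $Q$ with one or two vertices. The eigenvalues of all $S^*_{QQ}$ lie in $[c,C]$ w.h.p. Applying (A.1) to the Wishart matrices in (P1) gives $\|(\Sigma_{QQ})^{-1}-(S^*_{QQ})^{-1}\|\le Cs_n$ for all these $Q$, w.h.p. Inverting proves the entrywise claim. The spectral bound follows because $[\Sigma-\bar\Sigma]_G$ has at most $d$ nonzero entries in each row and column. $\square$

*Proof of Lemma 3.2.* **The distribution.** Let $h_0,\dots,h_{w-1}$ be an orthonormal basis of $\mathbb R^w$ with entries $\pm w^{-1/2}$, where all entries of $h_0$ are positive. Such a basis exists because $w$ is a power of two.

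We index variables by words in the alphabet $\{1,\dots,w-1\}$. A *unit* consists of

- a scalar *input* $H$;
- a block $Z^\alpha\in\mathbb R^w$ for each word $\alpha$ of length less than $m$;
- a scalar $W^\beta$ and a scalar *output* $H^\beta$ for each of the $B$ words $\beta$ of length $m$.

With $g=\gamma/2$ and independent standard normal noise terms $\xi,\zeta$, set
$$
\begin{aligned}
Z^{\emptyset}&=\tfrac12Hh_0+\xi^\emptyset,\\
Z^{\alpha j}&=\tfrac12(h_j^TZ^\alpha)h_0+\xi^{\alpha j}&&(|\alpha|<m-1),\\
W^{\alpha j}&=\tfrac12h_j^TZ^\alpha+\tfrac{\sqrt3}2\xi^{\alpha j}&&(|\alpha|=m-1),\\
H^\beta&=gW^\beta+\sqrt{1-g^2}\,\zeta^\beta .
\end{aligned}\tag{A.2}
$$
Since $h_j^TZ^\alpha=h_j^T\xi^\alpha$ for $j\ge1$, the outputs are independent standard normal variables, independent of $H$.

Start with one unit whose input $H_0$ is standard normal. Use every output as the input of a new unit with fresh noise, until there are $k$ generations of units. A unit has $w(B-1)/(w-2)\le2(B-1)$ block coordinates, and hence fewer than $4B$ variables. There are at most $\frac32B^{k-1}$ units, and so at most $6B^k$ variables. Add independent standard normal variables, as isolated vertices, to reach dimension $p$.

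The whole system has the form $X=FX+\text{noise}$, where the noise has a diagonal covariance matrix $\Theta$ with entries in $[3/4,1]$. Orthonormality of the $h_j$ and $g\le1/2$ give $\|Fx\|^2\le\|x\|^2/4$ for all $x$. Therefore
$$\bar\Omega=(I-F)^T\Theta^{-1}(I-F)$$
has eigenvalues in $[1/4,3]$.

**The graph.** In a given unit, let $\beta=j_1\cdots j_m$ and $\alpha_t=j_1\cdots j_{t-1}$, with $\alpha_1=\emptyset$. Let $Q_\beta$ be the union, over $t=1,\dots,m$, of the $w/2$ coordinates of $Z^{\alpha_t}$ at which $h_{j_t}$ is positive. For each $\beta$:

- make $\{H,W^\beta\}\cup Z^{\alpha_1}\cup\dots\cup Z^{\alpha_m}$ a clique;
- join $H^\beta$ to every vertex of $Q_\beta$.

There are no other edges.

Eliminate the units from the last generation to the first. Within a unit, eliminate the outputs, then the $W^\beta$, and then the blocks in order of decreasing word length. Eliminate $H_0$ last. At each step the remaining neighbors form a clique of size at most $mw+1$. So $G$ is decomposable and its cliques have at most $mw+2$ vertices.

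A vertex lying in only one unit has degree below $4B$. A vertex shared by two units has at most $B-1$ neighbors as an output and at most $3B-2$ as an input. This proves property 1.

Each scalar equation in the first three lines of (A.2) involves only the variables of a clique. Hence the only nonzero entries of $\bar\Omega$ off the graph are at the disjoint pairs $\{H^\beta,W^\beta\}$. They have magnitude $g/(1-g^2)\le\gamma$. This proves property 2.

**The inserted correlation.** Fix a unit and a word $\beta$, and write $Q=Q_\beta$. We compute
$$\tau=\bar\Sigma_{H^\beta Q}\,(\bar\Sigma_{QQ})^{-1}\,\bar\Sigma_{QH}.$$
Put $\phi_0=H$, $\phi_t=h_{j_t}^T\xi^{\alpha_t}$ and $\theta_t=h_0^T\xi^{\alpha_t}$. These variables are independent standard normal. The sum of the selected coordinates of $Z^{\alpha_t}$ is proportional to
$$\psi_t=(h_0+h_{j_t})^TZ^{\alpha_t}=\tfrac12\phi_{t-1}+\phi_t+\theta_t.$$
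A vector that is supported on those coordinates and sums to zero is orthogonal to both $h_0$ and $h_{j_t}$. The corresponding contrasts of $Z^{\alpha_t}$ are therefore independent of $(H,H^\beta,\psi_1,\dots,\psi_m)$. Thus the variables in $Q$ can be replaced by $\psi=(\psi_1,\dots,\psi_m)$ when computing $\tau$.

The covariance matrix $J$ of $\psi$ is tridiagonal, with diagonal entries $9/4$ and adjacent entries $1/2$. Also $\mathrm{Cov}(\psi,H)=e_1/2$ and $\mathrm{Cov}(\psi,H^\beta)=ge_m/2$. By the cofactor formula and Hadamard's inequality $\det J\le(9/4)^m$,
$$|\tau|=\frac g4\,\frac{2^{1-m}}{\det J}\ge\frac\gamma4\Big(\frac29\Big)^m\ge\frac\gamma4\,5^{-m}.\tag{A.3}$$

**The eigenvalue.** Let $\Sigma$ be as in property 3. The set $Q$ separates $H^\beta$ from $H$ in $G$, so the Markov property gives
$$\Sigma_{H^\beta H}=\Sigma_{H^\beta Q}(\Sigma_{QQ})^{-1}\Sigma_{QH}.$$
The three blocks on the right are submatrices of $[\Sigma]_G$. Hence $|\Sigma_{H^\beta H}-\tau|\le C\|[\Sigma-\bar\Sigma]_G\|$. If $c$ is small enough, (A.3) shows that in every unit
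$$\Sigma_{HH}\ge1/2,\qquad|\Sigma_{H^\beta H}|/\Sigma_{HH}\ge|\tau|/2.$$

Let $\mathcal L$ be the set of the $B^k$ outputs of the last generation. For $v\in\mathcal L$, let $H_0,H_1,\dots,H_k=v$ be the successive inputs and outputs leading to $v$. The intermediate ones are cut vertices, so
$$\frac{|\Sigma_{vH_0}|}{\Sigma_{H_0H_0}}=\prod_{t=1}^k\frac{|\Sigma_{H_tH_{t-1}}|}{\Sigma_{H_{t-1}H_{t-1}}}\ge(|\tau|/2)^k.$$
The matrix $\Sigma_{\mathcal L\mathcal L}-\Sigma_{\mathcal LH_0}\Sigma_{H_0\mathcal L}/\Sigma_{H_0H_0}$ is positive semidefinite. Consequently
$$\|\Sigma\|\ge\|\Sigma_{\mathcal L\mathcal L}\|\ge\sum_{v\in\mathcal L}\frac{\Sigma_{vH_0}^2}{\Sigma_{H_0H_0}}\ge\frac12\Big(\frac{B\tau^2}4\Big)^k\ge\frac{\rho^k}2,$$
although $\bar\Sigma_{\mathcal L\mathcal L}=I$. $\square$

*Proof of Lemma 3.3.* Write $T=\mathcal T(M)$. Since $\|K_Q\|\le C$ for every $Q$, we have $\|Te_j\|\le C\|Me_j\|$. This gives the Frobenius bound.

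**The bound $\sqrt d$.** Each row of $T$ has fewer than $d$ nonzero entries. By the Cauchy–Schwarz inequality,
$$\|Tx\|^2\le d\sum_{i,j}|T_{ij}|^2|x_j|^2\le Cd\|M\|^2\|x\|^2.$$

**The bound $e^{C_0\omega}$.** We first prove a maximal inequality: for every $y\in\mathbb C^p$,
$$\sum_i\mu_i^2\le Ce^{C\omega}\|y\|^2,\qquad\text{where }\mu_i=\max_{|Q|\le\omega}|(K_Qy)_i|.\tag{A.4}$$
After multiplying $\Sigma_0$ by $\epsilon_0/2$, we may write $\Sigma_0=I-R$ with $\|R\|\le q=1-\epsilon_0^2/4$. The function
$$f(z)=(I-\mathrm{diag}(z)R)^{-1}\mathrm{diag}(z)\,y=\sum_{\nu\in\mathbb N_0^p}f_\nu z^\nu$$
is holomorphic on $\{z\in\mathbb C^p:\max_i|z_i|<1/q\}$. At the indicator vector of $Q$, its value is supported on $Q$ and solves $(I-R)_{QQ}\,x=y_Q$. Thus $f(1_Q)=K_Qy$.

On the torus $|z_1|=\dots=|z_p|=q^{-1/2}$, the Neumann series gives $\|f(z)\|\le C\|y\|$. By Parseval's identity,
$$\sum_\nu\|f_\nu\|^2q^{-|\nu|}\le C\|y\|^2.$$
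The sum of $q^{|\nu|}$ over the multi-indices supported on $Q$ is $(1-q)^{-|Q|}$. Hence, by the Cauchy–Schwarz inequality,
$$\mu_i^2\le(1-q)^{-\omega}\sum_\nu|(f_\nu)_i|^2q^{-|\nu|}.$$
Summing over $i$ proves (A.4). Since $|N_j|\le\omega$,
$$\|y^TT\|^2=\sum_j\Big|\sum_{i\in N_j}(K_{N_j}y)_iM_{ij}\Big|^2\le\omega\sum_i\mu_i^2\sum_j|M_{ij}|^2\le C\omega e^{C\omega}\|M\|^2\|y\|^2.$$
This gives the required bound for a suitable $C_0$.

**The bound on a chain.** We use the following form of the triangular truncation inequality [9]. If $\Pi_1,\dots,\Pi_l$ is a monotone sequence of orthogonal projections and $b_1,\dots,b_l$ are real orthonormal vectors, then
$$\Big\|\sum_t\Pi_tMb_tb_t^T\Big\|\le(1+\lceil\log_2l\rceil)\|M\|.\tag{A.5}$$
To see this, take the sequence to be increasing, put $h=\lceil l/2\rceil$, and write the sum as
$$\sum_{t\le h}\Pi_tMb_tb_t^T+\sum_{t>h}(\Pi_t-\Pi_h)Mb_tb_t^T+\Pi_hM\sum_{t>h}b_tb_t^T.$$
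The first two terms have orthogonal row spaces and orthogonal column spaces, and the third has norm at most $\|M\|$. Induction on $l$ proves (A.5).

Let $\mathcal A_v=\{v_1,\dots,v_r\}$, and put
$$Q_t^-=\{v_1,\dots,v_t\}\cup N_{v_t},\qquad Q_t^+=\{v_{t+1},\dots,v_r\}.$$
By (2.2), $Q_t^-$ increases with $t$ and $Q_t^+$ decreases. Their union is $\mathcal A_v$ and their intersection is $N_{v_t}$.

If $X\sim N(0,\Sigma_0)$, the innovations $(U_0^TX)_j$ are independent. By (2.2), the variables $X_{v_1},\dots,X_{v_t}$ are linear functions of $X_{N_{v_t}}$ and of their own innovations. Those innovations are independent of $X_{Q_t^+}$. So $X_{Q_t^-}$ and $X_{Q_t^+}$ are conditionally independent given $X_{N_{v_t}}$.

The matrix $\Sigma_0^{1/2}K_Q\Sigma_0^{1/2}$ is the orthogonal projection onto $\Sigma_0^{1/2}\mathbb R^Q$. The conditional independence therefore gives
$$K_{N_{v_t}}=K_{Q_t^-}+K_{Q_t^+}-K_{\mathcal A_v}.$$

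Divide the chain into consecutive blocks of $d$ vertices, the last possibly shorter. By the preceding identity and (A.5), the columns of $T$ belonging to any one block form a matrix of norm at most $C\log d\,\|M\|$.

If $v_{t'}\in N_{v_t}$, then (2.2) shows that $v_{t'}$ is adjacent to all of $v_t,\dots,v_{t'-1}$, so $t'-t<d$. The columns of a block are thus supported on that block and the next. The odd-numbered blocks therefore have disjoint row supports, and so do the even-numbered blocks. It follows that $\|TI_v\|\le C\log d\,\|M\|$. We may replace $M$ by $MI_v$, since this does not change $TI_v$.

Finally, for a banded graph in its natural order, the chain of vertex $1$ contains every vertex. This justifies the choice $\kappa=\log d$. $\square$

*Proof of Lemma 3.4.* Put $\Delta=U-U_0$ and $\Lambda=\Lambda(\Sigma_0+E)$. The vectors $(\Sigma_0+E)Ue_j$ and $\Sigma_0U_0e_j$ both vanish on $N_j$, and $\Delta e_j$ is supported on $N_j$. Subtracting gives
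$$\Delta=-\mathcal T(EU)=-\mathcal T(EU_0)-\mathcal T(E\Delta).\tag{A.6}$$
Taking column $j$ shows that $\|\Delta e_j\|\le C\|E\|$ when $c_2$ is small.

The same vanishing gives $\Lambda_{jj}=(U_0^T(\Sigma_0+E)U)_{jj}$ and $(\Lambda_0)_{jj}=(U_0^T\Sigma_0U)_{jj}$. Hence
$$\Lambda_{jj}-(\Lambda_0)_{jj}=(U_0^TEU)_{jj}=(U_0^TEU_0)_{jj}+O(\|E\|^2).\tag{A.7}$$

(a) By (A.6) and Lemma 3.3, $\|\Delta\|\le C\kappa\|E\|(1+\|\Delta\|)$. For small $c_2$ this gives $\|\Delta\|\le C\kappa\|E\|$, and then $\|U^{-1}-U_0^{-1}\|\le C\kappa\|E\|$. Now use (2.1) and (A.7).

(b) In the same way, $\|\Delta I_v\|\le C\eta(1+\|\Delta I_v\|)$. For small $c_2$, this and (A.6) give
$$\|\Delta I_v\|\le C\eta,\qquad\|\Delta I_v+\mathcal T(EU_0)I_v\|\le C\eta^2.$$
The range of $I_v$ is invariant under $\Delta$ and $U_0^{-1}$, so
$$U^{-1}I_v=\sum_{i\ge0}(-U_0^{-1}\Delta I_v)^iU_0^{-1}I_v.$$
Therefore $\|U^{-1}I_v\|\le C$ and, in Euclidean norm,
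$$U^{-1}e_v=x_v+U_0^{-1}\mathcal T(EU_0)x_v+O(\eta^2),$$
where the middle term is $O(\eta)$. Insert this expansion and (A.7) into
$$\Phi(\Sigma_0+E)_{uv}=(U^{-1}e_u)^T\Lambda\,(U^{-1}e_v).$$
Since $x_u^T\Lambda_0U_0^{-1}=e_u^T\Sigma_0$, the linear terms are exactly (3.1).

(c) Both $K_{N_j}EU_0e_j$ and $(U_0^TEU_0)_{jj}$ involve only entries of $E$ within the clique $\{j\}\cup N_j$. This gives $\ell_{uv}(E)=\ell_{uv}([E]_G)$. The bounds follow from Lemma 3.3, since $x_v=I_vx_v$ and $\|x_v\|\le C$. $\square$

*Proof of Lemma 3.5.* Put $t=\|E\|$, $r_0=c_2/\sqrt d$ and $r_1=c_2/\log d$, so that $r_0<r_1$. If $t\le r_0$, use Lemma 3.4(a). Otherwise, consider
$$\Psi(z)=U(\Sigma_0+zE/t)^{-1}.$$
This function is holomorphic for $|z|<\epsilon_0/2$, because the inverse of a unit triangular matrix is a polynomial in its entries.

On $|z|=r_0$, Lemma 3.4(a) gives $\|\Psi(z)\|\le C$. On $|z|=r_1$, Lemma 3.4(b) bounds each column by $C$, so $\|\Psi(z)\|\le C\sqrt p$. Apply Hadamard's three circles theorem to $y^T\Psi(z)x$ for unit vectors $x,y$. This gives
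$$\|\Psi(t)\|^2\le Cp^{\log(t/r_0)/\log(r_1/r_0)}=C(dt^2/c_2^2)^{\log p/\log(d/\log^2d)}.$$
By (2.1) and (A.7), $\|\Phi(\Sigma_0+E)\|\le C\|\Psi(t)\|^2$. $\square$

*Proof of Lemma 3.6.* Let $\Sigma_0=([\bar\Omega]_G)^{-1}$. Apply Lemma 3.4 to the two perturbations $\bar\Sigma-\Sigma_0$ and $\bar\Sigma-\Sigma_0+[S^*-\bar\Sigma]_G$. By (3.2) and Lemma 3.1, w.h.p. and uniformly in $u,v$,
$$\Phi(S^*)_{uv}-\Phi(\bar\Sigma)_{uv}=\ell_{uv}(S-\bar\Sigma)+\ell_{uv}(D/n)+O\big((\gamma+ds_n)^2\log^2d\big).$$
By Lemma 3.4(c), $\ell_{uv}(E)=\mathrm{tr}(M_{(uv)}E)$ for a nonrandom symmetric matrix with $\|M_{(uv)}\|_F\le C$. So (A.1) and a union bound show that the first term is at most $Cs_n$ for all $u,v$, w.h.p. The second term is $O(\log d/n)=o(s_n)$. Assumption 3 gives $d^2s_n^2\log^2d=o(s_n)$.

Thus $\Phi(S^*)$ satisfies the required bound. The same argument with $D=0$ covers the maximum likelihood estimator.

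It remains to compare a posterior draw with $\Phi(S^*)$. Write
$$\hat U=U(S^*),\qquad\hat\Lambda=\Lambda(S^*),\qquad\hat x_v=\hat U^{-1}e_v,\qquad\Xi=U(\Sigma)-\hat U.$$
By Lemmas 3.1 and 3.4(b), w.h.p. the matrices $\hat\Lambda$, $(S^*_{N_jN_j})^{-1}$ and $\hat U^{-1}I_v$ have norm at most $C$ for all $j$ and $v$. Chi-squared and Gaussian tail bounds in (P2) then give, w.h.p.,
$$\|\Lambda(\Sigma)-\hat\Lambda\|\le Cs_n,\qquad\|\Xi\|\le d\|\Xi\|_{\max}\le Cds_n.$$
The Neumann series on the range of $I_v$ gives $U(\Sigma)^{-1}e_v=\hat x_v-\hat U^{-1}I_v\Xi\hat x_v+O(d^2s_n^2)$. Since $d^2s_n\to0$,
$$\Sigma_{uv}-\Phi(S^*)_{uv}=-\hat x_u^T\hat\Lambda\hat U^{-1}I_v\,\Xi\,\hat x_v-\hat x_v^T\hat\Lambda\hat U^{-1}I_u\,\Xi\,\hat x_u+O(s_n).$$
Each of the two explicit terms has the form $y^T\Xi x$, where $x$ and $y$ are functions of the data with norm at most $C$. Given the data and $\Lambda(\Sigma)$, (P2) shows that such a term is centered Gaussian with variance at most $Cn^{-1}\|y\|^2\|x\|^2$. A union bound over $u,v$ completes the proof. $\square$

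*Proof of Lemma 3.7.* Let $w=\lfloor(d-2)/3\rfloor$ and $h=w^{-1/2}(1,\dots,1)^T\in\mathbb R^w$. Define the $w\times w$ matrix $\Gamma$ by $\Gamma_{jk}=1/\{\pi(k-j)\}$ for $j\ne k$ and $\Gamma_{jj}=0$. Hilbert's inequality states that $\|\Gamma\|\le1$.

With $H$ and all noise terms independent standard normal, define $Z,W,X\in\mathbb R^w$ and a scalar $H'$ by
$$Z=\tfrac12Hh+\xi_1,\qquad W=\tfrac12\Gamma Z+\xi_2,\qquad X=\gamma W+\xi_3,\qquad H'=\tfrac12h^TX+\xi_4.$$
Add isolated standard normal variables to reach dimension $p$. As in the proof of Lemma 3.2, the eigenvalues of $\bar\Omega$ lie in $[1/4,9/4]$. Also $\bar\Sigma_{HH'}=0$, because $h^T\Gamma h=0$.

Make $\{H\}\cup Z\cup W$ and $X\cup\{H'\}$ cliques, and join $X_j$ to $Z_k$ whenever $k>j$. The order $H',X_w,\dots,X_1,W,Z,H$ is a perfect elimination ordering, and all degrees are below $d$. The only nonzero entries of $\bar\Omega$ off the graph equal $-\gamma$ and lie at the disjoint pairs $\{X_j,W_j\}$. So Assumption 4 holds.

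Let $\Sigma_0$ be the covariance matrix obtained by setting $\gamma=0$, and let $E=\bar\Sigma-\Sigma_0$. Then $\Sigma_0^{-1}\in P_G$, $(\Sigma_0)_{HH'}=0$ and $\|E\|\le C\gamma$. Moreover,
$$N_H=\emptyset,\qquad x_H=e_H,\qquad x_{H'}=e_{H'}+\frac1{2\sqrt w}\sum_je_{X_j}.$$
Hence only the first term of (3.1) contributes to $\ell_{HH'}(E)$. Column $H'$ of $\mathcal T(EU_0)$ is zero, since $\xi_4$ is independent of $X$ under both distributions.

The row $e_H^T\Sigma_0K_{N_{X_j}}$ contains the coefficients of the regression of $H$ on $(X_1,\dots,X_{j-1},Z_{j+1},\dots,Z_w)$ under $\Sigma_0$. These vanish on the $X$ coordinates. On the $Z$ coordinates they equal $r_j/(2\sqrt w)$, where
$$r_j=\Big(1+\frac{w-j}{4w}\Big)^{-1}\in[4/5,1].$$
Since $E_{Z_kX_j}=\frac\gamma2\{\Gamma_{jk}+(\Gamma h)_j/(4\sqrt w)\}$, we obtain
$$\ell_{HH'}(E)=\frac\gamma{8w}\sum_jr_j\sum_{k>j}\Big\{\frac1{\pi(k-j)}+\frac{(\Gamma h)_j}{4\sqrt w}\Big\}\ge c\gamma\log w-\frac\gamma{32}.$$
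Here we used $\|\Gamma h\|_1\le\sqrt w$. Lemma 3.4(b) now gives
$$\Phi(\bar\Sigma)_{HH'}\ge c\gamma\log w-\gamma/32-C\gamma^2\log^2d.$$
This is at least a constant multiple of $\gamma\log d$ when $d$ is large and $\gamma\log d$ is small. $\square$
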